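# Simultaneously Optimal Gradient and Near-Optimal Proximal Complexity for Composite Problems with Linear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f(x)+g(Ax)$, where $f$ is smooth and strongly convex with condition number $\kappa$, and the convex function $g$ is accessed through its proximal operator. Let $A$ have singular values $\sigma_1\ge\dots\ge\sigma_m$, and put $\nu=\sigma_1/\sigma_m$. The linear rate of Chen and Yang corresponds to order $\kappa\nu^2\log(1/\epsilon)$ gradient and proximal calls, and acceleration lowers this to $\sqrt\kappa\,\nu\log(1/\epsilon)$. We give a deterministic method that uses $O(\sqrt\kappa\log(1/\epsilon))$ gradient calls and, in the same run, $O(\chi\log(1/\epsilon))$ proximal calls. Here $\chi$ is the least of $m$ and the numbers $i+j+\sqrt\kappa\,\sigma_{i+1}/\sigma_{m-j}$. The method applies momentum steps and cutting planes to one model of the duality gap, and it does not require full row rank. The gradient count is optimal. For every matrix of full row rank, the proximal count is optimal among deterministic methods up to a factor $\log\chi$.

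## 1 Introduction

Many models in imaging, statistics and constrained optimization take the form
$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(Ax),\tag{1}$$
where $f$ is $L$-smooth and $\mu$-strongly convex, $g:\mathbb R^m\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $0\ne A\in\mathbb R^{m\times n}$. Usually the proximal operator of $g$ is available and that of $g\circ A$ is not. We write $\kappa=L/\mu$, let $\sigma_1\ge\dots\ge\sigma_m\ge0$ be the square roots of the eigenvalues of $AA^\top$, and put $\nu=\sigma_1/\sigma_m$.

Chen and Yang [5] use the singular value decomposition (SVD) of $A$ to build metrics $P_k$ in which a proximal gradient step costs one proximal call to $g$. They refine this step with conjugate momentum and prove the $Q$-linear factor
$$1-\frac\sigma4\min\Big\{\frac\mu{c_4},1\Big\}\min\Big\{\frac{c_3}{c_2},1\Big\}\min\Big\{\frac{\gamma(1-\sigma)c_1}{L},1\Big\}.$$
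Here $c_3I\preceq P_k\preceq c_4I$, the numbers $c_1\le c_2$ are curvature safeguards, and $\sigma,\gamma\in(0,1)$ are line-search parameters. For general $g$, their construction makes $AP_k^{-1}A^\top$ a multiple of the identity, which forces $c_4/c_3\ge\nu^2$. The factor is then no better than $1-1/(16\kappa\nu^2)$.

Accelerated methods take the square root of this dependence. An optimal composite method such as Prox-ITEM [20], run in such a metric, needs $O(\sqrt\kappa\,\nu\log(1/\epsilon))$ iterations, as does ADMM [10]. Recent primal-dual methods need $O((\sqrt\kappa\,\nu+\nu^2)\log(1/\epsilon))$ iterations without factorizing $A$ [6, 16]. Sliding and inexact proximal steps [12, 17, 18] save gradient calls, but they run an inner solver in each of about $\sqrt\kappa\log(1/\epsilon)$ outer iterations.

These bounds see only the extreme singular values. For linear systems, conjugate gradients can remove outlying eigenvalues at an additive cost [2]. For nonlinear problems, a low-rank change of metric leads to a small root-finding problem [3], and cutting planes can be combined with first-order methods when one block of variables is small [9, 11, 22]. Placing one such solver inside the other multiplies their costs. This leads to the following question.

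> *Can one method pay only additively for the outlying singular values of $A$, while using no more gradients than it would need for $g=0$?*

We show that it can. Define
$$\chi=\min\Big\{m,\ \min_{\substack{i,j\ge0,\ i+j<m\\ \sigma_{m-j}>0}}\Big(i+j+\sqrt\kappa\,\frac{\sigma_{i+1}}{\sigma_{m-j}}\Big)\Big\}\le\min\{m,\sqrt\kappa\,\nu\}.\tag{2}$$
Our contributions are the following.

- We construct a method that reaches accuracy $\epsilon$ with $O(\sqrt\kappa\log(1/\epsilon))$ gradient calls and $O(\chi\log(1/\epsilon))$ proximal calls **in the same run** (Theorem 1). It applies to matrices of any rank, provided a multiplier exists and a bound on the initial primal-dual distance is given.
- For full row rank no such bound is needed. We obtain a descent scheme whose average contraction factor per oracle call is $1-c/(\sqrt\kappa+\chi)$, with $c>0$ an absolute constant (Theorem 2).
- To show that little room remains, we prove that deterministic methods need order $(\chi/\log\chi)\log(1/\epsilon)$ calls to $g$ for each matrix of full row rank with $\chi\ge90$ (Theorem 3).

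The table lists the order of the coefficient of $\log(1/\epsilon)$.

| Method | Gradient calls | Proximal calls |
|---|---|---|
| Chen and Yang [5] | $\kappa\nu^2$ | $\kappa\nu^2$ |
| Acceleration [20] in their metric | $\sqrt\kappa\,\nu$ | $\sqrt\kappa\,\nu$ |
| Inexact acceleration [18] with a dual gradient or cutting-plane inner solver | $\sqrt\kappa$ | $\sqrt\kappa\min\{\nu,m\}$, up to logarithms |
| This paper | $\sqrt\kappa$ | $\chi$ |

These are oracle bounds. Unlike [5], our method needs $\mu$ and $L$ and solves an auxiliary convex program between calls. Its absolute constants are large.

Several ingredients come from earlier work. We use the momentum step of Nesterov [14], quadratic lower models as in [7], the affine minorants of Fitzpatrick [8], and the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [19]. For smooth minimization, acceleration and localization are combined in [4, 15], and [15] also uses a regularized determinant. What we add is a single potential that accounts for the two oracles at different rates. We bound it by using the slow motion of the query points.

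Section 2 fixes notation. Section 3 describes the preconditioning, and Section 4 gives examples. Section 5 introduces the model and the two kinds of steps. Section 6 contains the algorithm and its analysis. Section 7 proves the lower bound, and Section 8 concludes.

## 2 Preliminaries

For $H\succeq0$ we write $\|x\|_H=\sqrt{\langle x,Hx\rangle}$. The conjugate of $f$ is $f^*$, the optimal value of (1) is $F^*$, and $[t]_+=\max\{t,0\}$. Logarithms are natural.

A *gradient call* returns $f(x)$ and $\nabla f(x)$. A *proximal call* returns
$$\operatorname{prox}_{tg}(a)=\arg\min_u\{tg(u)+\tfrac12\|u-a\|^2\}$$
for chosen $a$ and $t>0$. The numbers $\mu,L$ and an SVD of $A$ are known.

For $\Sigma\succeq0$, let $\mathcal E(z,\Sigma)=\{z+\Sigma^{1/2}h:\|h\|\le1\}$. This ellipsoid lies in the halfspace $\{z':\langle a,z'\rangle\ge b\}$ if and only if
$$\langle a,z\rangle-b\ge\|a\|_\Sigma.\tag{3}$$
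For $Y\succ0$, let $\omega(Y)=\operatorname{tr}(Y-I)-\log\det Y\ge0$.

**Assumption 1.** There is a pair $(x^*,y^*)$ with $\nabla f(x^*)+A^\top y^*=0$ and $y^*\in\partial g(Ax^*)$.

The assumption holds when the range of $A$ meets the relative interior of $\operatorname{dom}g$. In particular, it holds when $A$ has full row rank.

## 3 Preconditioning

### 3.1 Selection of the outlying subspace

If $\chi<m$, take $i,j$ attaining (2) and put $\sigma_+=\sigma_{i+1}$, $\sigma_-=\sigma_{m-j}$ and $K=\sqrt\kappa\,\sigma_+/\sigma_-$. Let $\Pi_0$ be the orthogonal projector onto the span of the left singular vectors numbered $i+1,\dots,m-j$. If $\chi=m$, put $\sigma_+=\sigma_-=\sigma_1$, $K=1$ and $\Pi_0=0$.

We multiply $F$ by a positive constant so that $\sqrt{\mu L}=\sigma_+\sigma_-$. This leaves $\kappa$ unchanged. In the first case it gives $\sigma_+^2/\mu=L/\sigma_-^2=K$. In both cases,
$$\mu\|x\|^2\ge\frac1K\|\Pi_0Ax\|^2,\qquad \frac1L\|A^\top y\|^2\ge\frac1K\|\Pi_0y\|^2.\tag{4}$$
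On $\mathbb R^m\times\mathbb R^m\times\mathbb R$, define $\Pi=\operatorname{diag}(\Pi_0,\Pi_0,0)$ and $r=\dim\ker\Pi$. Then $K\le\chi$ and $r\le3\chi$.

### 3.2 Centering and scaling

Let $x^0$, $y^0$ and $R>0$ satisfy
$$R^2\ge\max\Big\{\|A(x^0-x^*)\|^2+\|y^0-y^*\|^2,\ \frac1\mu\|\nabla f(x^0)+A^\top y^0\|^2\Big\}.\tag{5}$$
Replace $f$ and $g$ by
$$x\mapsto R^{-2}\big(f(x^0+Rx)+R\langle y^0,Ax\rangle\big),\qquad u\mapsto R^{-2}\big(g(Ax^0+Ru)-R\langle y^0,u\rangle\big).$$
This preserves $A$, $\mu$ and $L$, and a call for the new problem is one call for the old problem. The new solution pair is $(x^*-x^0,y^*-y^0)/R$. In describing and analyzing the algorithm, we may therefore assume
$$\|Ax^*\|^2+\|y^*\|^2\le1,\qquad\|\nabla f(0)\|^2\le\mu.\tag{6}$$

### 3.3 The preconditioned proximal gradient step

Suppose that $A$ has full row rank, and put
$$P=L\big(\sigma_m^{-2}A^\top A+I-A^\top(AA^\top)^{-1}A\big).$$
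Then $LI\preceq P\preceq L\nu^2I$ and $AP^{-1}A^\top=(\sigma_m^2/L)I$. As shown in [5, Section 3], the point
$$x^+=\arg\min_{x'}\big\{\langle\nabla f(x),x'-x\rangle+g(Ax')+\tfrac12\|x'-x\|_P^2\big\}$$
then costs one gradient call and one proximal call. We use this step only to compute $R$ and to pass from distances to objective values.

**Lemma 1.** *Let $\delta(x)=2\|P(x^+-x)\|/\mu$. Then*
$$F(x^+)-F^*\le\frac{L\nu^2}2\|x-x^*\|^2,\qquad\|x-x^*\|\le\delta(x),\qquad\mu\delta(x)^2\le8\kappa\nu^2(F(x)-F^*).$$

*Proof.* Since $P\succeq LI$, the strong convexity of the subproblem and of $f$ gives, for all $x'$,
$$F(x^+)\le F(x')+\tfrac12\|x'-x\|_P^2-\tfrac12\|x'-x^+\|_P^2-\tfrac\mu2\|x'-x\|^2.$$
Taking $x'=x^*$ yields the first claim. It also yields $\frac\mu2\|x^*-x\|^2\le\langle P(x^+-x),x^*-x\rangle$, which implies the second. Taking $x'=x$ yields $\frac12\|x^+-x\|_P^2\le F(x)-F^*$, which implies the third. ∎

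## 4 Application

We evaluate $\chi$ for three classes of operators. In each case the gradient count is $O(\sqrt\kappa\log(1/\epsilon))$.

### 4.1 Regularized problems with linear constraints

Consider minimizing $f(x)+g_0(x)$ subject to $q<n$ linear equalities or inequalities with coefficient matrix $C$. Take $A=\begin{bmatrix}I\\C\end{bmatrix}$. A proximal call to $g$ consists of one call to $g_0$ and a projection onto a box. At most $q$ of the $\sigma_i$ exceed one, $q$ vanish, and the others equal one. Hence
$$\chi\le2q+\sqrt\kappa,$$
whatever the conditioning of $C$. No working set has to be identified. The simplex and the capped simplex correspond to $q=1$.

### 4.2 Difference operators

Let $(Ax)_t=x_{t+1}-x_t$, so that $m=n-1$, and let $g$ be arbitrary. The singular values are $2\sin(\pi t/(2n))$ for $1\le t<n$, so $\sigma_1/\sigma_{m-j}\le n/(j+1)$. Take $j=\lfloor\kappa^{1/4}\sqrt n\rfloor$ if this is less than $m$, and use $\chi\le m$ otherwise. This gives
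$$\chi\le2\kappa^{1/4}\sqrt n.$$
The accelerated bound $\sqrt\kappa\,\nu$ has order $\sqrt\kappa\,n$, the square of this quantity.

### 4.3 Operators with few rows

Since $\chi\le m$, the method never needs more than $O(m\log(1/\epsilon))$ proximal calls. When $m\ll\sqrt\kappa$, this is of smaller order than the gradient count.

## 5 Momentum and cutting planes on a common model

### 5.1 Selection of the model and its center

The duality gap of (1) is $f(x)+f^*(-A^\top y)+g(Ax)+g^*(y)$. We bound the first two terms from below and represent the last two by a scalar $s$.

Let $\mathcal V\ni0$ be the set of points at which a gradient call has been made. Define
$$\varphi(x)=\max_{v\in\mathcal V}\Big\{f(v)+\langle\nabla f(v),x-v\rangle+\frac\mu2\|x-v\|^2\Big\},$$
$$\psi(\xi)=\max_{v\in\mathcal V}\Big\{\langle\xi,v\rangle-f(v)+\frac1{2L}\|\xi-\nabla f(v)\|^2\Big\}.$$
Strong convexity gives $\varphi\le f$, and smoothness gives $\psi\le f^*$. For $w=(x,y,s)$, put
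$$G(w)=\varphi(x)+\psi(-A^\top y)+s,\qquad z(w)=(Ax,y,s)\in\mathbb R^{2m+1}.$$
Let $w^*=(x^*,y^*,\langle Ax^*,y^*\rangle)$ and $z^*=z(w^*)$. By (6), $\|z^*\|\le1.2$. The Fenchel equality for $f$ and the inequalities (4) show that
$$G(w^*)\le0,\qquad\text{and both}\quad G-\frac\mu2\|x\|^2,\quad G-\frac1{2K}\|\Pi z(w)\|^2\quad\text{are convex}.\tag{7}$$

The information on $g$ is kept in a set $\Omega$. It is the intersection of $\Omega_0=\{z:\|(I-\Pi)z\|\le2\}$ with finitely many halfspaces, each containing $z^*$ in its interior.

The method runs in stages $k=0,1,\dots$, with parameters
$$N=20000\chi,\qquad\varepsilon_k=4^{-k},\qquad\beta_k=N/\varepsilon_k,\qquad\rho_k^2=2K/\beta_k.$$
A *center* in stage $k$ is a solution $(w,\Sigma)$ of
$$J=\min\big\{\beta_kG(w)+V_k(\Sigma):\ \Sigma\succ0,\ \mathcal E(z(w),\Sigma)\subseteq\Omega\big\},\tag{8}$$
where
$$V_k(\Sigma)=\rho_k^{-2}\operatorname{tr}(\Pi\Sigma)-\log\det\Sigma+\operatorname{rank}(\Pi)(\log\rho_k^2-1).$$
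With respect to the decomposition $\ker\Pi\oplus\operatorname{range}\Pi$, we have
$$V_k\begin{pmatrix}S&B^\top\\B&BS^{-1}B^\top+C\end{pmatrix}=-\log\det S+\rho_k^{-2}\operatorname{tr}(BS^{-1}B^\top)+\omega(C/\rho_k^2).\tag{9}$$

Problem (8) is convex in $(w,\Sigma^{1/2})$, and it is feasible because $z^*$ is interior to $\Omega$. Containment in $\Omega_0$ bounds $(I-\Pi)z(w)$ and forces $S\preceq4I$. Together with (7) and (9), this makes the sublevel sets compact, so a center exists.

Within a stage, $G$ only increases and $\Omega$ only shrinks. Let primes denote a later center of the same stage. That center is feasible for the earlier problem, so (7) gives
$$J'-J\ge\rho_k^{-2}\|\Pi(z(w')-z(w))\|^2.\tag{10}$$

Finally, we split $-G(w)=D_f+D_g$ into the two *defects*
$$D_f=-\langle Ax,y\rangle-\varphi(x)-\psi(-A^\top y),\qquad D_g=\langle Ax,y\rangle-s.$$
A positive defect means that the corresponding model violates the Fenchel–Young inequality. The defects decide which oracle is called.

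### 5.2 Gradient steps

Let $(w,\Sigma)$ be a center, with $w=(x,y,s)$ and $\xi=-A^\top y$. Since $\psi$ is finite and convex, the subdifferential sum and chain rules give a multiplier $\bar x\in\partial\psi(\xi)$ with the following property: $(w,\Sigma)$ still solves (8) when $\psi$ is replaced by
$$\ell(\xi')=\psi(\xi)+\langle\bar x,\xi'-\xi\rangle.$$
A *gradient step* adds to $\mathcal V$ the point
$$v=\frac{\bar x+\alpha x}{1+\alpha},\qquad\alpha=\kappa^{-1/2}.\tag{11}$$

The next estimate holds no matter how many other steps follow. This is what separates the two counts.

**Proposition 1.** *Suppose that a gradient step is taken at a center of value $J$ in stage $k$. Every later center of that stage, with value $J'$ and defect $D_f'$, satisfies*
$$J'-J\ge\alpha\beta_kD_f'.$$

*Proof.* Use primes for the later center and models, and put $\xi'=-A^\top y'$ and $q=\nabla f(v)-\xi'$. By the choice of $\bar x$ and strong convexity in $x$,
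$$\beta_k\big(\varphi(x')+\ell(\xi')+s'\big)+V_k(\Sigma')\ge J+\frac{\beta_k\mu}2\|x'-x\|^2.\tag{12}$$
The affine function $\ell$ lies below $f^*$ and has slope $\bar x$. Hence $\ell(\xi')\le\langle\xi',\bar x\rangle-f(\bar x)$. We now use the piece of $\psi'$ generated by $v$, the convexity of $f$, the identity $\bar x-v=\alpha(v-x)$, and Young's inequality:
$$\begin{aligned}\psi'(\xi')-\ell(\xi')&\ge f(\bar x)-f(v)-\langle\xi',\bar x-v\rangle+\frac{\|q\|^2}{2L}\\&\ge\alpha\langle q,v-x\rangle+\frac{\|q\|^2}{2L}\\&\ge\alpha\langle q,v-x'\rangle-\frac\mu2\|x'-x\|^2.\end{aligned}$$
The pieces of $\varphi'$ and $\psi'$ generated by $v$ also give $D_f'\le\langle q,v-x'\rangle$. Multiply the last display by $\beta_k$, add (12), and use $\varphi'\ge\varphi$. ∎

### 5.3 Proximal steps

At a center with $z(w)=z=(u,y,s)$, a *proximal step* computes
$$p=\operatorname{prox}_g(u+y)-u,\qquad a=(p-y,\,-p-u,\,1),\tag{13}$$
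and intersects $\Omega$ with $\{z':\langle a,z'-z\rangle\ge0\}$. Part (ii) below is a penalized version of the volume estimate for inscribed ellipsoids [19].

**Proposition 2.** *Suppose that a proximal step is taken at a center of value $J$ with $D_g>0$.*

(i) *The cut satisfies $\langle a,z^*-z\rangle\ge D_g+\|p\|^2$.*

(ii) *The new value of (8) satisfies $J'\ge J+1/5$.*

*Proof.* (i) Expanding the inner products gives
$$\langle a,z^*-z\rangle=D_g+\|p\|^2+\langle Ax^*-(u+p),\,y^*-(y-p)\rangle.$$
Since $y-p\in\partial g(u+p)$, the last term is nonnegative by monotonicity.

(ii) Let $(w',\Sigma')$ be the new center. Choose linear coordinates on $\mathbb R^{2m+1}$ in which $\Sigma=I$ and $\Sigma'=X^2$, where $X$ is diagonal with entries $\lambda_i>0$. In these coordinates $V_k(\cdot)=\operatorname{tr}(W\cdot)-\log\det(\cdot)+\text{const}$, where $W\succeq0$ represents the quadratic form $\rho_k^{-2}\Pi$.

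Put $\bar w=(w+w')/2$ and $d=(z(w')-z(w))/2$. By (7),
$$\beta_kG(\bar w)+\|d\|_W^2\le\frac{\beta_k}2\big(G(w)+G(w')\big).$$
By (3), the new cut gives $2\langle a,d\rangle\ge\|Xa\|>0$. Hence $\|X^{-1}d\|\ge1/2$.

We claim that both
$$\Sigma_1=\tfrac14(I+X)^2\qquad\text{and}\qquad\Sigma_2=X+dd^\top$$
are feasible with $\bar w$ for the old problem. Take a halfspace with inner normal $b$ that contains the old $\Omega$. Its slacks at the two centers satisfy $t\ge\|b\|$ and $t'\ge\|Xb\|$. Therefore
$$\frac{t+t'}2\ge\|b\|_{\Sigma_1},\qquad\Big(\frac{t+t'}2\Big)^2=tt'+\langle b,d\rangle^2\ge\|b\|_{\Sigma_2}^2,$$
which proves the claim.

Both $\Sigma_1$ and $X$ are bounded above by $(I+X^2)/2$. Comparing $J$ with the objective at the two feasible points thus yields
$$\frac{J'-J}2\ge\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i},\qquad\frac{J'-J}2\ge\log(1+d^\top X^{-1}d).$$
If some $\lambda_i\le1/2$, the first bound is at least $\log(9/8)$. Otherwise $d^\top X^{-1}d\ge\frac12\|X^{-1}d\|^2\ge1/8$, and the second bound is at least $\log(9/8)$. Finally, $2\log(9/8)>1/5$. ∎

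## 6 The accelerated inscribed ellipsoid method

The complete method is as follows.

> **Algorithm 1.**
>
> **Input:** problem (1), normalized as in Sections 3.1 and 3.2.
>
> Set $\mathcal V=\{0\}$, $\Omega=\Omega_0$ and $k=0$. Repeat the following *round*.
>
> 1. Compute a center $(w,\Sigma)$ from (8).
> 2. If $G(w)>-2\varepsilon_k$, end the stage. Compute a minimizer $\hat w^k=(\hat x^k,\hat y^k,\hat s^k)$ of $G$ subject to $z(\hat w^k)\in\Omega$. Output $\hat x^k$ and $\Delta_k=-G(\hat w^k)$, and increase $k$ by one.
> 3. Otherwise, if $D_f\ge\varepsilon_k$, take the gradient step (11).
> 4. Otherwise, take the proximal step (13).

In Line 4 we have $D_g\ge\varepsilon_k$. By Proposition 2(i), $z^*$ therefore remains interior to $\Omega$. By (7), $\Delta_k$ is a computable error bound:
$$\frac\mu2\|\hat x^k-x^*\|^2\le G(w^*)-G(\hat w^k)\le\Delta_k.\tag{14}$$

**Remark 1.** The problems in Lines 1 and 2 are convex programs in stored data and require no oracle calls. We assume that their solutions and the multiplier $\bar x$ are computed exactly.

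### 6.1 Comparison ellipsoids

Propositions 1 and 2 show that $J$ increases, so we need an upper bound on $J$. The normals in (13) can be too long for a ball of radius $\rho_k$ about $z^*$ to fit inside $\Omega$. However, their long part is determined by the center, which moves slowly by (10). The next lemma bounds the volume lost by flattening a ball along a slowly moving sequence.

**Lemma 2.** *For vectors $b_0=0,b_1,\dots,b_T$, there is $Y\succeq I$ such that $\|b_t\|_{Y^{-1}}\le1$ for all $t$ and*
$$\log\det Y\le4\sum_{t=1}^T\|b_t-b_{t-1}\|.$$

*Proof.* Start with $Y=I$ and scan the vectors in order. Whenever $\lambda=\|b_t\|_{Y^{-1}}>1$, select $b_t$ and add $4b_tb_t^\top$ to $Y$. After this update, $\|b_t\|_{Y^{-1}}^2=\lambda^2/(1+4\lambda^2)<1/4$. The norms $\|\cdot\|_{Y^{-1}}$ only decrease, so the first claim holds at the end.

When $b_t$ is selected, let $b'$ be the previously selected vector, or $b_0$ if there is none. Then $1<\lambda\le\frac12+\|b_t-b'\|$, so $\lambda\le2\|b_t-b'\|$. The update raises $\log\det Y$ by $\log(1+4\lambda^2)\le2\lambda\le4\|b_t-b'\|$. Summing and applying the triangle inequality proves the second claim. ∎

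Fix a round of stage $k$, just after Line 1. For $l\le k$, consider the polygonal path that starts at $\Pi z^*$ and visits, in order, the points $\Pi z$ of the proximal steps taken so far in stage $l$. Denote its length by $\rho_l\Lambda_l$, and put
$$E_k=r\log9+\frac{96K}N\sum_{l=0}^k2^{l-k}\Lambda_l.\tag{15}$$

**Lemma 3.** *The value $J$ of this round satisfies the following bounds.*

(i) *If $(w,\Sigma)$ is feasible for (8) and $z(\hat w)\in\Omega$, then for $k'\in\{k,k+1\}$,*
$$J\le\frac{\beta_k}3\big(G(w)+G(\hat w)\big)+V_{k'}(\Sigma)+E_k.$$

(ii) $J\le r\log(9/\varepsilon_k^2)+E_k$.

*Proof.* Let $e$ be the last coordinate vector of $\mathbb R^{2m+1}$. Put $c=\Pi(y^*,Ax^*,0)$ and $T=I+ec^\top$. Then $\|c\|\le1$, $\det T=1$ and $\Pi T=\Pi$. Hence every $V_l$ is invariant under $\Sigma\mapsto T\Sigma T^\top$.

*Step 1: a flat ellipsoid about $z^*$.* We construct $C\succ0$ on $\operatorname{range}\Pi$, extended by zero, such that
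$$\mathcal E(z^*,9TCT^\top)\subseteq\Omega,\qquad\omega(C/\rho_k^2)\le E_k-r\log9.\tag{16}$$
A cut made in stage $l$ at $(u,y,s)$ has a normal $a$ with
$$\Pi T^\top a=\Pi(y^*-y,\,Ax^*-u,\,0)+\Pi(p,-p,0).$$
Associate with it the vector $b=(6\rho_k/\varepsilon_l)\,\Pi(y^*-y,\,Ax^*-u,\,0)$. List these vectors chronologically, with a zero vector before each stage. Stage $l$, including the return to zero, contributes at most
$$\frac{6\rho_k}{\varepsilon_l}\cdot2\rho_l\Lambda_l=\frac{24K}N2^{l-k}\Lambda_l$$
to the length of this sequence.

Apply Lemma 2 on $\operatorname{range}\Pi$ and put $C=\rho_k^2Y^{-1}$. Since $\omega(Y^{-1})\le\log\det Y$, the second part of (16) holds. Since $9\rho_k^2\le\varepsilon_l$, each cut satisfies
$$3\|T^\top a\|_C\le\frac{\varepsilon_l}2+3\sqrt2\,\rho_k\|p\|\le\frac{\varepsilon_l}2+\frac92\rho_k^2+\|p\|^2\le\varepsilon_l+\|p\|^2.$$
By Proposition 2(i) and (3), the ellipsoid in (16) satisfies every cut. Its points also obey $\|(I-\Pi)z\|\le1.2+3\rho_k\le2$. This proves (16).

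*Step 2: averaging.* Suppose that $\mathcal E(z(w),\Sigma)\subseteq\Omega$, where $\Sigma\succeq0$ has the form
$$\Sigma=T\begin{pmatrix}S&B^\top\\B&Z\end{pmatrix}T^\top,\qquad S\succ0.$$
Let $\Sigma_0\preceq\Sigma$ be obtained by replacing $Z$ with $BS^{-1}B^\top$. Put
$$\tilde w=\tfrac13(w+\hat w+w^*),\qquad\tilde\Sigma=\tfrac19\Sigma_0+TCT^\top\succ0.$$
A comparison of support functions gives
$$\mathcal E(z(\tilde w),\tilde\Sigma)\subseteq\tfrac13\mathcal E(z(w),\Sigma)+\tfrac13z(\hat w)+\tfrac13\mathcal E(z^*,9TCT^\top)\subseteq\Omega.$$
Thus $(\tilde w,\tilde\Sigma)$ is feasible for (8). From (7), (9) and (16) we obtain
$$J\le\frac{\beta_k}3\big(G(w)+G(\hat w)\big)-\log\det S+\rho_k^{-2}\operatorname{tr}(BS^{-1}B^\top)+E_k.\tag{17}$$
Claim (i) follows from (9), because $\rho_{k'}\le\rho_k$ and $\omega\ge0$.

For (ii), take $w=\hat w=w^*$ and $\Sigma=(\varepsilon_k/3)^2(I-\Pi)$. This ellipsoid lies in $\Omega_0$. Every cut has $\|(I-\Pi)a\|\le\sqrt5+\sqrt2\|p\|$, so
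$$\|a\|_\Sigma\le\frac{\sqrt5}3\varepsilon_k+\frac{\varepsilon_k^2}{18}+\|p\|^2\le\varepsilon_k+\|p\|^2.$$
The ellipsoid therefore lies in $\Omega$. Now (17) applies with $S=(\varepsilon_k/3)^2I$ and $B=0$. ∎

### 6.2 Convergence analysis

We can now prove the main result.

**Theorem 1.** *Suppose that Assumption 1 holds, that $F$ is scaled as in Section 3.1, and that $R$ satisfies (5). Then every stage of Algorithm 1 is finite. By the end of stage $k$, the algorithm has made at most*
$$32\sqrt\kappa\,(k+1)\ \text{ gradient calls}\qquad\text{and}\qquad3\cdot10^6\,\chi\,(k+1)\ \text{ proximal calls}.$$
*Its output, expressed in the original variables, satisfies*
$$\frac\mu2\|\hat x^k-x^*\|^2\le(3k+7)\,4^{-k}R^2.$$

*Proof.* We work under (6) and fix a round of stage $k$, just after Line 1. For $l<k$, let $\gamma_l$ be the increase of $J$ during stage $l$, and let $E_l$ be the quantity (15) at the end of that stage. Define $\gamma_k$ and $E_k$ in the same way up to the fixed round. Put
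$$\Gamma=\sum_{l=0}^k\gamma_l,\qquad E=\sum_{l=0}^kE_l.$$
We bound each of these sums in terms of the other.

*Step 1: changes of stage.* Apply Lemma 3(i) to the last center $(w,\Sigma)$ of a completed stage $l$, with $\hat w=\hat w^l$ and $k'=l$. The terms $V_l(\Sigma)$ cancel, and we get
$$\beta_l\Delta_l\le-2\beta_lG(w)+3E_l\le4N+3E_l.\tag{18}$$
Next apply it to the first center $(w',\Sigma')$ of stage $l+1$, with $\hat w=w^*$ and $k'=l+1$. We have $\beta_{l+1}=4\beta_l$, $G(w')\ge-\Delta_l$ and $\Delta_l\ge0$. Hence $J$ drops between the two stages by at most
$$-\tfrac{11}3\beta_lG(w')+E_l\le4\beta_l\Delta_l+E_l\le16N+13E_l.$$

*Step 2: the total increase.* By (6), the initial models satisfy $\varphi(x)+\psi(\xi)\ge-1/2$ for all $x$ and $\xi$. Thus $G(w)\ge-3$ whenever $z(w)\in\Omega_0$. By (9), the first value of $J$ is at least $-3N-r\log4$. By Lemma 3(ii), the current value is at most $r\log(9\cdot16^k)+E_k$. Adding the drops from Step 1 and using $4r\le N$ gives
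$$\Gamma\le17N(k+1)+13E.\tag{19}$$

*Step 3: the path lengths.* Set $\Delta_{-1}=3$ and $E_{-1}=0$. Throughout stage $l$ we have $G(w)\ge-\Delta_{l-1}$ whenever $z(w)\in\Omega$. At a proximal step, the center $w$ has $G(w)<0$. Applying (7) at the midpoint of $w$ and $w^*$ gives $\|\Pi(z(w)-z^*)\|^2\le8K\Delta_{l-1}$. By (18), or directly if $l=0$,
$$\rho_l^{-1}\|\Pi(z(w)-z^*)\|\le2\sqrt{\beta_l\Delta_{l-1}}\le4\sqrt{4N+3E_{l-1}}\le4N+3E_{l-1}.$$
This bounds the first edge of the path.

Between consecutive proximal steps of the stage, $J$ increases by some $\gamma\ge1/5$, by Proposition 2(ii). By (10), the corresponding edge has length at most $\rho_l\sqrt\gamma\le3\rho_l\gamma$. Hence
$$\Lambda_l\le3\gamma_l+4N+3E_{l-1}.$$
Now sum (15) over the stages, using $192K/N\le1/100$ and $r\log9\le N/100$. This gives
$$E\le0.05N(k+1)+0.03\Gamma+0.03E.\tag{20}$$
Substituting (19) into (20) yields $E\le0.56N(k+1)+0.42E$. Therefore
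$$E\le N(k+1),\qquad\Gamma\le30N(k+1).\tag{21}$$

*Step 4: counting the calls.* By Proposition 2(ii), the number of proximal steps so far is at most $5\Gamma\le3\cdot10^6\chi(k+1)$.

A gradient step in stage $l$ requires $D_f\ge\varepsilon_l$. By Proposition 1, $J$ increases by at least $\alpha\beta_l\varepsilon_l=N/\sqrt\kappa$ between consecutive gradient steps of that stage. The stage thus contains at most $1+\sqrt\kappa\,\gamma_l/N$ of them. Including the initial call, the total is at most
$$1+(k+1)+30\sqrt\kappa\,(k+1)\le32\sqrt\kappa\,(k+1).$$

Both bounds hold at every round of stage $k$, so the stage is finite. At its end, (18) and (21) give $\Delta_k\le(3k+7)4^{-k}$. The error bound follows from (14) after undoing the scaling of Section 3.2. ∎

For full row rank, Lemma 1 provides $R$ and gives a rate in objective values.

**Theorem 2.** *Suppose that $A$ has full row rank. Given any $x^0\in\operatorname{dom}F$ and $\epsilon\in(0,1)$, one can compute a point $x$ with*
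$$F(x)-F^*\le\epsilon\,(F(x^0)-F^*)$$
*using $O(\sqrt\kappa\log(2\kappa\nu/\epsilon))$ gradient calls and $O(\chi\log(2\kappa\nu/\epsilon))$ proximal calls. The implied constants are absolute.*

*Proof.* Scale $F$ as in Section 3.1, and compute $\delta=\delta(x^0)$. If $\delta=0$, then $x^0$ is optimal. Otherwise put $y^0=-(AA^\top)^{-1}A\nabla f(x^0)$.

The same formula at $x^*$ gives $y^*$, so $\|y^0-y^*\|\le L\delta/\sigma_m$. The vector $\nabla f(x^0)+A^\top y^0$ is the projection of $\nabla f(x^0)-\nabla f(x^*)$ onto $\ker A$, so its norm is at most $L\delta$. From $\sigma_m^2\le\sqrt{\mu L}\le\sigma_1^2$ we also get
$$\sigma_1^2+L^2/\sigma_m^2\le\mu\nu^2(\kappa^{1/2}+\kappa^{3/2}).$$
Hence (5) holds with $R^2=2\kappa^2\nu^2\mu\delta^2$. By Lemma 1, $R^2\le16\kappa^3\nu^4(F(x^0)-F^*)$.

Run Algorithm 1 through stage $k$ and return $x=(\hat x^k)^+$. Lemma 1 and Theorem 1 give
$$F(x)-F^*\le\kappa\nu^2(3k+7)4^{-k}R^2\le112\,\kappa^4\nu^6\,2^{-k}\,(F(x^0)-F^*).$$
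It suffices to take $k=\lceil\log_2(112\kappa^4\nu^6/\epsilon)\rceil$. ∎

**Remark 2.** Repeating Theorem 2 with $\epsilon=1/(2\kappa\nu)$ produces feasible points whose objective gaps decrease $Q$-linearly. Averaged over one cycle, the contraction factor per oracle call is at most $1-c/(\sqrt\kappa+\chi)$ for an absolute constant $c>0$. The factor of [5] discussed in Section 1 is at least $1-1/(16\kappa\nu^2)$ per iteration.

## 7 Optimality of the two counts

If $\kappa\ge2$ and $n\ge\sqrt\kappa$, then order $\sqrt\kappa\log(1/\epsilon)$ gradient calls are necessary as $\epsilon\to0$, even for $g=0$ [15, Theorem 2.4]. In high dimension this is classical [13].

For the proximal count, we let the method know $f$ completely. We also allow *line calls*, which minimize $g(a+te)+bt+ct^2$ over $t\in\mathbb R$ for chosen $a,e,b$ and $c>0$. These include the one-dimensional subproblems of [5]. Each call also returns the value of $g$ at the resulting point.

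The construction below splits a chain between two functions, as in [1, 21], and repeats it at decreasing scales, as in [13]. The symbols introduced in the proof are local to it.

**Theorem 3.** *Fix $A,\mu,L$, and suppose that $\bar\chi=\min\{\chi,\operatorname{rank}A\}\ge90$. There is a quadratic $f$ with $\mu I\preceq\nabla^2f\preceq LI$ and the following property. For every deterministic method that makes $k$ proximal or line calls, there is a finite convex $g$ for which its output $\hat x$ satisfies*
$$F(\hat x)-F^*>\bar\chi^{-6-180k/\bar\chi}\,(F(0)-F^*).$$

Thus relative accuracy $\epsilon\le\bar\chi^{-12}$ requires at least $\bar\chi\log(1/\epsilon)/(360\log\bar\chi)$ calls. Note that $\bar\chi=\chi$ for full row rank, and $\bar\chi\ge\chi/2$ whenever $\operatorname{rank}A\ge m/2$.

*Proof.* Put $d=\lfloor\bar\chi/18\rfloor\ge5$, $M=4d^2$, $\Lambda=6Md$ and $\theta=1/(32\Lambda)$. For $u=(u_1,u_2)\in\mathbb R^{3d}\times\mathbb R^{3d}$, define $Q$ by
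$$\|u\|_Q^2=\|u\|^2+3M\|u_1-u_2\|^2.$$
Then $I\preceq Q\preceq(6d)^2I$.

*Step 1: reduction.* Let $H$ equal $\mu I$ on the span of the first $6d$ right singular vectors and $LI$ on its orthogonal complement. Put $f(x)=\frac12\|x\|_H^2$ and $\tau=\sigma_{6d}^2/\mu>0$.

By (2) with $i=j=6d-1$, we have $\sigma_{m-6d+1}^2/L\le\tau/(6d)^2$; this is trivial if that singular value vanishes. So for $t\le6d$, the Rayleigh quotient of $AH^{-1}A^\top$ takes every value in $[\tau/(6d)^2,\tau]$ on the plane spanned by the left singular vectors $t$ and $m+1-t$. These planes are invariant and mutually orthogonal. Choosing one unit vector in each and rotating, we obtain $U\in\mathbb R^{m\times6d}$ with
$$U^\top U=I,\qquad U^\top AH^{-1}A^\top U=\tau Q^{-1}.$$

Take $g=\tau^{-1}h(U^\top\cdot)$, with $h$ defined below. A call to $g$ reduces to one call of the same kind to $h$. Put $\Phi=\frac12\|\cdot\|_Q^2+h$. Since $\min\{f(x):U^\top Ax=u\}=\|u\|_Q^2/(2\tau)$, we have
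$$\tau F(x)\ge\Phi(U^\top Ax),\qquad\tau F(0)=\Phi(0),\qquad\tau F^*=\min\Phi.\tag{22}$$

*Step 2: one chain.* A *frame* is an orthonormal family $e_1,\dots,e_d\in\mathbb R^{3d}$. For odd $t$, put $a_t=(e_t,0)$ and $b_t=(0,e_t)$. For even $t$, interchange these definitions. Let $b_0=a_{d+1}=0$ and $c_t=2(d-t)+1$, and define
$$\bar u=\sum_{t=1}^d\big((c_t+1)a_t+c_tb_t\big),\qquad q_t=(3M-c_t)b_t-(3M+c_t-1)a_{t+1}\quad(0\le t\le d).$$
Direct calculation gives $\|\bar u\|\le M$, $\|q_t\|\le5M$, and
$$\sum_{t=0}^dq_t=-Q\bar u,\qquad\langle q_t,\bar u\rangle=3M-c_t^2-(c_t-1)^2\ge M\quad(t\ge1).$$
Let $I_1$ and $I_2$ be the even and the odd indices in $\{0,\dots,d\}$. The functions
$$\lambda_i(u)=\sum_{t\in I_i}\langle q_t,u\rangle,\qquad B_i(u)=\sum_{t\in I_i,\ t\ge1}[M-\langle q_t,u\rangle]_++[\|u_i\|-M]_+$$
depend only on $u_i$ and are $\Lambda$-Lipschitz. Moreover, $B_i(\bar u)=0$.

*Step 3: nested chains.* Let $\ell_0=\lfloor k/(d-1)\rfloor+1$. Given one frame for each level $\ell=1,\dots,\ell_0$, put $h_i^{\ell_0+1}=0$ and
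$$h_i^\ell(u)=\lambda_i^\ell(u)+\max\Big\{B_i^\ell(u),\ \frac M2+\theta^2h_i^{\ell+1}\Big(\frac{u-\bar u^\ell}\theta\Big)\Big\}.\tag{23}$$
We take $h=h_1^1+h_2^1$, which is finite and convex.

Backward induction shows that $|h_i^\ell(u)|\le2\Lambda(M+\|u_i\|)$. Indeed, this bound at level $\ell+1$ implies
$$\Big|\theta^2h_i^{\ell+1}\Big(\frac{u-\bar u^\ell}\theta\Big)\Big|\le\frac{M+\|u_i\|}8,\tag{24}$$
so the maximum in (23) lies in $[0,\Lambda(M+\|u_i\|)]$.

Let $\Phi^\ell=\frac12\|\cdot\|_Q^2+h_1^\ell+h_2^\ell$, with minimizer $u_*^\ell$. Clearly $u_*^{\ell_0+1}=0$. We claim that
$$u_*^\ell=\bar u^\ell+\theta u_*^{\ell+1},\qquad\|u_*^\ell\|\le2M.$$
Keeping only the second entries of the maxima gives
$$\Phi^\ell(u)\ge M-\tfrac12\|\bar u^\ell\|_Q^2+\theta^2\Phi^{\ell+1}\Big(\frac{u-\bar u^\ell}\theta\Big).$$
The right side is minimized at $\bar u^\ell+\theta u_*^{\ell+1}$, which has norm at most $2M$ by induction. At that point $B_i^\ell\le2\Lambda\theta M=M/16$, while the second entries are at least $M/8$ by (24). So equality holds there, which proves the claim.

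*Step 4: the adversary.* Fix a level and an index $1\le t\le d-1$. Call a point *$t$-blind* if it is orthogonal to $b_t$ and to all $a_{t'},b_{t'}$ with $t'>t$. Let $\tilde h_i^{\ell,t}$ be obtained from $\lambda_i^\ell+B_i^\ell$ by replacing $q_t,\dots,q_d$ with zero.

Since $\langle q,u\rangle+[M-\langle q,u\rangle]_+\ge M$, we have $\tilde h_i^{\ell,t}\le h_i^\ell$. A $t$-blind point is orthogonal to $q_t,\dots,q_d$, and each $I_i$ contains $d-1$ or $d$. At such a point $B_i^\ell(u)\ge\max\{M,\|u_i\|\}$. By (24), the first entry in (23) is then the larger one, so $\tilde h_i^{\ell,t}(u)=h_i^\ell(u)$.

The functions $\tilde h_i^{\ell,t}$ involve only $e_1,\dots,e_t$. The one acting on the factor that contains $b_t$ does not involve $e_t$.

Define level coordinates by $u^{(1)}=u$ and $u^{(\ell+1)}=(u^{(\ell)}-\bar u^\ell)/\theta$. Treat $U^\top A\hat x$ as one further line call, with zero direction. Group the $k+1$ calls into $\ell_0$ consecutive blocks of length $d-1$, the last possibly shorter. We answer call $t$ of block $\ell$ with the function $\tilde h$ obtained from (23) by putting $\tilde h_i^{\ell,t}$ in place of $h_i^\ell$.

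Consider the level-$\ell$ coordinate of the answer, and its component in the factor of $b_t$. For a proximal call, this component does not depend on $e_t$, by separability. For a line call, it lies in the span of two known vectors. Before answering, choose a unit vector $e_t$ orthogonal to:

- these one or two vectors;
- the vectors $e_1,\dots,e_{t-1}$;
- both components of the level-$\ell$ coordinates of the earlier answers in the block.

These are fewer than $3d$ conditions. At the end of the block, complete the frame using the last two rules.

The level-$\ell$ coordinate of answer $t$ is then $t$-blind for the final frame. Thus $\tilde h\le h$ everywhere, with equality at the answer. Every answer and every reported value is therefore correct for $h$.

*Step 5: the error.* The level-$\ell_0$ coordinate of $U^\top A\hat x$ is orthogonal to $a_d$. That of $u_*^1$ is $\bar u^{\ell_0}$, and $\langle a_d,\bar u^{\ell_0}\rangle=2$. Hence $\|U^\top A\hat x-u_*^1\|\ge2\theta^{\ell_0-1}$. Since $\Phi$ is 1-strongly convex,
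$$\Phi(U^\top A\hat x)-\min\Phi\ge2\theta^{2\ell_0-2}.$$
On the other hand, $\Phi(0)-\min\Phi\le h(0)-h(u_*^1)\le16\Lambda M\le\theta^{-2}$. By (22),
$$F(\hat x)-F^*>\theta^{2\ell_0}(F(0)-F^*).$$
Finally, $\theta^{-1}=768d^3\le\bar\chi^3$. Also $d-1\ge\bar\chi/30$, so $\ell_0\le1+30k/\bar\chi$. ∎

## 8 Conclusions

For strongly convex problems of the form (1), the gradient cost and the proximal cost can be kept separate. One method attains the optimal gradient count $O(\sqrt\kappa\log(1/\epsilon))$ together with the proximal count $O(\chi\log(1/\epsilon))$. In the latter, outlying singular values enter additively and may even vanish. For every matrix of full row rank, no deterministic method improves the proximal count by more than a factor of order $\log\chi$.

Three questions remain open.

- The factor $\log\chi$ between Theorems 2 and 3 has not been removed, and the lower bound does not cover randomized methods.
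- The analysis uses exact centers and stores all cuts. We make no claim about running time, and a practical version would need cheaper centers and smaller constants.
- The method uses $\mu$, $L$ and the SVD of $A$. It is not clear whether both counts can be retained when these data must be estimated during the run.
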